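# Nonlinear Control with Contexts, Below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that meets a new environment in every episode needs a decoder that turns the context of an environment into its dynamics. Du, Wang, Wang and Yang learned such a decoder for linear quadratic control, with regret $\widetilde O(\sqrt K)$ over $K$ environments and transfer to an unseen environment after $\widetilde O(1/\epsilon^2)$ of them. They left nonlinear control open.

We treat nonlinear systems with arbitrary bounded measurable features and costs, and show that random variation in the context matrix improves both rates.

- For every fixed system, greedy least squares has regret $O(\log^2K)$ once adversarial contexts receive an arbitrarily small Gaussian perturbation. No excitation, identifiability, gap, smoothness or convexity condition is needed. For an open dense set of decoders, a short warm-up gives the same rate under any bounded context density of bounded support.
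- Over all systems, the minimax regret under perturbations of size $\sigma$ is $\widetilde\Theta((K/\sigma^4)^{1/3})$.
- Under such perturbations, $\widetilde\Theta(1/\epsilon)$ environments are necessary and sufficient for transfer.

The algorithm makes one ordinary planning call per episode.

## 1 Introduction

A robot that pushes a different object every day has to work out, from what it sees, how each object will move. This looks harder than pushing the same object every day. But the variety also helps, because different objects call for different motions, and these motions test the robot's model in different ways.

Du et al. (2019) gave a formal version of this task. Each environment comes with a context matrix $C$, and its dynamics matrix is $\Theta_*C$ for an unknown decoder $\Theta_*$. For the linear quadratic regulator (LQR), they proved that an optimistic algorithm has regret $\widetilde O(\sqrt K)$. After $\widetilde O(1/\epsilon^2)$ environments, it controls an unseen one to accuracy $\epsilon$. They named nonlinear control as a direction for future work.

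The rate $\sqrt K$ is also the price of learning a single environment. A good controller may fail to reveal parameters that determine whether it is optimal, so the agent has to keep paying for exploration. Faster rates in control have relied on assumptions about the system that exclude this situation. We ask:

<p align="center"><b>Can the variation between environments remove this cost, whatever the system and the task?</b></p>

We show that it can, when the decoder has full row rank and the context matrix has a density. The dynamics and costs may be discontinuous, and optimal policies need not be unique.

1. **Every fixed system has polylogarithmic regret** under Gaussian-perturbed contexts, with no exploration at all. With a short warm-up and a generic decoder, any bounded density of bounded support suffices (Theorem 4.1).
2. **The worst case over systems is $K^{1/3}$.** The upper bound is polynomial in the dimensions and logarithmic in the horizon. Up to logarithms, a lower bound matches it in $K$, in the perturbation size and in the smallest singular value of the decoder (Theorems 4.2 and 5.1).
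3. **Transfer takes $\widetilde\Theta(1/\epsilon)$ environments** (the same two theorems).

The proofs start from one observation. If $\Theta$ is close to $\Theta_*$, then $\Theta_*=\Theta T$ for a matrix $T$ close to the identity. The policy that the agent *should* play at context $C$ is therefore the one it *does* play at context $TC$, and these two contexts are almost equally likely.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and its guarantees, Section 5 the lower bounds, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

For a single LQR, certainty equivalence can settle on a suboptimal controller (Lin et al., 1985; Polderman, 1986). The optimal regret is of order $\sqrt T$ over $T$ steps (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Polylogarithmic regret is possible with partial knowledge of the dynamics (Cassel et al., 2020).

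Liu (2026) and Vignola et al. (2026) tie such rates to *controller identifiability*, the condition that model errors invisible under optimal feedback are harmless. Vignola et al. ask for a nonlinear analogue. Proposition 4.4 shows that, in our contextual model, a quantitative analogue holds automatically. Our final summation of prediction errors is the standard one, which they also use.

For nonlinear systems that are linear in known features, Kakade et al. (2020) obtain $\widetilde O(\sqrt K)$ regret with an optimistic planning oracle. Excess cost quadratic in the model error is known for LQR (Mania et al., 2019), and for smooth nonlinear systems whose optimal controller depends smoothly on the model (Wagenmaker et al., 2023). Wang et al. (2025) obtain polylogarithmic regret from such smoothness together with persistent excitation by the optimal policy. We assume neither.

Diverse contexts are known to help greedy algorithms in linear bandits with finitely many arms (Bastani et al., 2017; Kannan et al., 2018; Kim and Oh, 2024). We take our perturbation model from Kannan et al. Raghavan et al. (2020) prove a Bayesian $\widetilde O(K^{1/3})$ bound in that setting; our lower bound does not address their model. These analyses show that the played features span the parameter space. This can fail in control, where a policy may cancel a signal in every environment. Xu et al. (2024) show that task diversity makes myopic exploration sample efficient. Slivkins et al. (2025) characterize when greedy learning succeeds on finite model classes.

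Our change of variables is related to the stability argument for perturbed leaders (Kalai and Vempala, 2005). Lemma A.2 is a second-order version of the stopped simulation lemma of Kakade et al., and it uses a Hellinger change of measure as in Foster et al. (2021).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $\Theta\in\mathbb R^{d\times p}$, $\sigma_d(\Theta)$ is the $d$-th singular value and $\Theta^+$ the pseudoinverse. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The standard normal distribution function is $\Phi$. All maps are Borel, and $K\ge2$.

**Finite Horizon Nonlinear Control.** A *system* consists of state and action spaces, an initial state $x_1$, a feature map $\phi$ into $\mathbb R^m$, an update map $f$, and a cost $\ell$. All of these are known to the agent. An *environment* is a matrix $M\in\mathbb R^{d\times m}$. For $h=1,\dots,H$, the agent plays $u_h$ and observes $y_h$, where
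$$y_h=M\phi(x_h,u_h)+w_h,\qquad x_{h+1}=f(x_h,u_h,y_h),$$
and the $w_h\sim N(0,I_d)$ are independent. We abbreviate $\phi_h=\phi(x_h,u_h)$. We assume that $\|\phi\|\le L$ for some $L\ge1$. The cost $\ell$ is any function of the trajectory with values in $[0,1]$.

For example, $y_h$ may be an acceleration, $\phi$ a list of actuation, friction and contact terms, and $f$ an integrator.

A policy $\pi$ maps $y_1,\dots,y_{h-1}$ to $u_h$. Let $J(M,\pi)=\mathbb E_{M,\pi}\,\ell$ and $J^*(M)=\inf_\pi J(M,\pi)$. The agent has a *planner* $M\mapsto\pi_M$ with $J(M,\pi_M)=J^*(M)$. Our upper bounds and their proofs are unchanged if the infimum is over a restricted policy class.

**Learning to Control with Contexts.** In episode $k$ the agent sees a context $C_k\in\mathbb R^{p\times m}$ and plays a policy $\pi_k$ in the environment $\Theta_*C_k$. The decoder $\Theta_*\in\mathbb R^{d\times p}$ is unknown. We define
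$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big[J(\Theta_*C_k,\pi_k)-J^*(\Theta_*C_k)\big].$$

**Definition 3.1 (Transfer error).** Suppose the system is fixed and the contexts are i.i.d. After $K$ episodes the agent receives a fresh context $C$ and chooses a policy $\pi$. Its transfer error is $\mathbb E[J(\Theta_*C,\pi)-J^*(\Theta_*C)]$.

Du et al. study $\phi=(x,u)$ and $f=y$, with quadratic cost and block-diagonal contexts. They assume that states and actions stay bounded. We use two models of variation between environments.

**Definition 3.2 (Context models).**

- Contexts are *$\sigma$-smoothed*, for $0<\sigma\le1$, if $C_k=\bar C_k+\sigma G_k$. An adaptive adversary first chooses $\bar C_k$ with $\|\bar C_k\|\le1$. Then $G_k$ is drawn with independent $N(0,1)$ entries.
- Contexts are *diffuse*, with reference probability density $q$, if the density $\mu$ of each $C_k$ given the past satisfies
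$$q/\alpha\le\mu\le\alpha\,\nu\,\mathbf 1\{q>0\}. \tag{1}$$
Here $\alpha\ge1$ is fixed, and $\nu$ is the density of a matrix with independent $N(0,\sigma_0^2)$ entries for some fixed $\sigma_0>0$.

I.i.d. contexts with a bounded density of bounded support are diffuse, with $q=\mu$. Smoothed contexts are diffuse with $q>0$ everywhere. Indeed,
$$\tfrac12\|C\|_F^2-m\le\|C-\bar C\|_F^2\le2\|C\|_F^2+2m,$$
so we can take $q$ and $\nu$ to be centered Gaussians of variances $\sigma^2/2$ and $2\sigma^2$.

## 4 Main Algorithm

**Algorithm.** The agent may begin with $n$ probing episodes. After that it fits the decoder by ridge regression and plans as if the fit were exact. Given constants $b\ge1\ge s>0$, let
$$\mathcal T=\{\Theta:\ \|\Theta\|_F\le2b,\ \sigma_d(\Theta)\ge s/2\}.$$

> **Algorithm 1.** Input: $K$, $n$, and a probing action $u^\circ$ if $n>0$.
>
> For $k=1,\dots,K$:
> 1. Observe $C_k$.
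> 2. If $k\le n$, play $u^\circ$ at the first step and act arbitrarily afterwards.
> 3. If $k>n$, play $\pi_{\Theta_kC_k}$, where
> $$\Theta_k\in\arg\min_{\Theta\in\mathcal T}\ \sum_{j<k}\sum_{h}\|y_{j,h}-\Theta z_{j,h}\|^2+b^{-2}\|\Theta\|_F^2 .$$
> 4. Record $y_{k,h}$ and $z_{k,h}=C_k\phi(x_{k,h},u_{k,h})$ for all $h$.
>
> For transfer, draw $\widetilde\Theta$ uniformly from $\Theta_{n+1},\dots,\Theta_K$ and play $\pi_{\widetilde\Theta C}$ on the new context $C$.

### 4.1 Algorithm Analysis

**Assumption 1.** $\|\Theta_*\|_F\le b$ and $\sigma_d(\Theta_*)\ge s$.

**Assumption 2** (needed only if $n>0$). $\|\phi(x_1,u^\circ)\|\ge1$.

Assumption 1 says that variation in the context reaches every output coordinate. Assumption 2 asks for a single action whose feature vector is not small.

**Theorem 4.1 (Every system).** *Fix any system and planner. Let the contexts be diffuse and let Assumption 1 hold.*

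*(a) Suppose $q>0$ almost everywhere, as for $\sigma$-smoothed contexts. Then Algorithm 1 with $n=0$ satisfies*
$$\mathrm{Regret}(K)\le\Gamma\log^2K,$$
*where $\Gamma<\infty$ does not depend on $K$, on $\Theta_*$ or on the adversary.*

*(b) For every $q$ there is an open dense set $\Omega\subset\mathbb R^{d\times p}$ with the following property. If $\Theta_*\in\Omega$ and Assumption 2 holds, then Algorithm 1 with $n=\lceil\log^2K\rceil$ has $\mathrm{Regret}(K)\le\Gamma(\Theta_*)\log^2K$. The constant is locally bounded in $\Theta_*$.*

The constant $\Gamma$ depends on the system, and Theorem 5.1 shows that it must. The next bound is uniform over systems. Put
$$\kappa=\frac1{s\sigma^2},\qquad \iota=\log\frac{2KHLb\,dpm}{\sigma},\qquad D=dp^2\sqrt m\,\iota^2,\qquad n_0=\lceil c_0\,dpm\,\iota\,\kappa^2\rceil,$$
where $c_0$ is a large absolute constant.

**Theorem 4.2 (Worst case).** *Let the contexts be $\sigma$-smoothed and let Assumptions 1 and 2 hold. The adversary may choose a new system together with each $\bar C_k$. For $n_0\le n<K$, the regret of episodes $n+1,\dots,K$ is $\lesssim D\kappa\sqrt{K/n}$. In particular:*

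*(a) With $n=\min\{K,\max\{n_0,\lceil(D^2\kappa^2K)^{1/3}\rceil\}\}$,*
$$\mathrm{Regret}(K)\lesssim(D^2\kappa^2K)^{1/3}+n_0 .$$

*(b) For a fixed system, i.i.d. contexts and $n=\lfloor K/2\rfloor\ge n_0$, the transfer error is $\lesssim D\kappa/K$.*

**Remark.** Only Theorem 4.1(a) needs the nonconvex constraint $\Theta\in\mathcal T$. The other guarantees hold, with the same proofs, for unconstrained ridge regression.

Both theorems come from comparing what the agent loses with the prediction error on its own trajectories. Consider a context law, an estimate $\Theta$, and a rule $C\mapsto\varpi_C$ such that the policy $\varpi_C$ is optimal for $\Theta C$. The default rule is $\varpi_C=\pi_{\Theta C}$. With $\Delta=\Theta_*-\Theta$, define
$$\mathrm{Gap}=\mathbb E_C\big[J(\Theta_*C,\varpi_C)-J^*(\Theta_*C)\big],\qquad
\mathrm{Err}=\mathbb E_C\,\mathbb E_{\Theta C,\varpi_C}\min\Big\{1,\sum_h\|\Delta C\phi_h\|^2\Big\}.$$
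Least squares keeps the sum of Err over all episodes polylogarithmic. For a single environment this is not enough, since Err can be zero while Gap is positive. The next two propositions exclude this.

**Proposition 4.3.** *Let $C=\bar C+\sigma G$, with $\|\bar C\|\le1$, $G$ standard Gaussian and any $\sigma>0$. Suppose $\sigma_d(\Theta)\ge s/2$ and*
$$\rho:=(2\sqrt m+1/\sigma)\,\|\Delta\|_F/s\le1/5 .$$
*Then, for every system and every optimal rule $\varpi$,*
$$\mathrm{Gap}\le36\,\mathrm{Err}+82\,\rho\sqrt{\mathrm{Err}} .$$

The last term is a product of two errors. Probing makes $\rho$ of order $n^{-1/2}$, and ordinary play makes $\sqrt{\mathrm{Err}}$ of order $K^{-1/2}$ on average. Balancing $n$ against $\sqrt{K/n}$ gives the exponent $1/3$.

**Proposition 4.4.** *Fix a system, a planner and $(q,\alpha,\nu)$. Let $\Theta_*$ range over decoders satisfying Assumption 1, and let the context density range over those satisfying (1).*

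*(a) If $q>0$ almost everywhere, there is one constant $\Gamma_0$ such that $\mathrm{Gap}\le\Gamma_0\,\mathrm{Err}$ for all $\Theta\in\mathcal T$.*

*(b) In general, there is an open dense set $\Omega$, each point of which has a neighborhood $\mathcal N$ and a constant $\Gamma_0$ such that $\mathrm{Gap}\le\Gamma_0\,\mathrm{Err}$ whenever $\Theta,\Theta_*\in\mathcal N$.*

Proposition 4.4 does not say that the decoder is identified. Part of it may stay invisible forever. The proof shows that this part has no effect on the optimality of the agent's policy.

## 5 Lower Bounds

**Theorem 5.1.** *Let $s,\sigma\in(0,1]$ and $\kappa=1/(s\sigma^2)$. In each case below there are a system with $H=d=p=L=1$ and $m=2$, i.i.d. $\sigma$-smoothed contexts, and two decoders, satisfying Assumptions 1 and 2 with $b=3$. Every agent obeys the stated bound for one of the two decoders.*

*(a) If $K\ge\max\{3,\kappa^4\}$, then $\mathrm{Regret}(K)\gtrsim(\kappa^2K/\log K)^{1/3}$.*

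*(b) If $K\ge\kappa^2$, then the transfer error is $\gtrsim\kappa/K$.*

When $K\ge\kappa^4$ we have $\kappa^2\le(\kappa^2K)^{1/3}$. So in fixed dimension Theorem 4.2 is optimal in $K$, $s$ and $\sigma$, up to logarithms. Taking $\sigma=1$ and $s=K^{-1/4}$ shows that no worst-case exponent below $1/2$ is possible without a lower bound on $\sigma_d(\Theta_*)$.

It also matters that the whole context matrix is perturbed.

**Proposition 5.2.** *There is one fixed system with $H=d=1$ and $p=m=2$, satisfying Assumption 2, with the following property. Let $K\ge3$ and $0\le\sigma\le1/(4\sqrt{\log K})$. Let $C_k=\mathrm{diag}(1+\sigma g_k,\,1+\sigma g_k')$ with independent standard Gaussians $g_k,g'_k$. Then every agent has $\mathrm{Regret}(K)\gtrsim\sqrt K$ for some decoder satisfying Assumption 1 with $s=1$ and $b=2$.*

The case $\sigma=0$ shows that Theorem 4.1(a) fails for a single environment. At $\sigma=1/(4\sqrt{\log K})$, perturbing only the diagonal blocks leaves the regret at $\sqrt K$, while perturbing all entries brings it to $\widetilde O(K^{1/3})$.

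## 6 Conclusion

A randomly varying family of environments can be much easier to control than one of its members. Under smoothed contexts, every system has polylogarithmic regret, the worst case is $K^{1/3}$, and transfer takes about $1/\epsilon$ environments.

Our results use Gaussian process noise, bounded costs and an exact planner. We do not address the computational cost of planning. The optimal dependence on the dimensions remains open, as does the behavior at decoders outside $\Omega$.

## A Proof of Main Results

We first derive the two theorems from the propositions and from Lemma A.1 below. For $k>n$, let $\mathrm{Gap}_k$ and $\mathrm{Err}_k$ be the two quantities for the estimate $\Theta_k$ and the law of $C_k$ given the past. The past includes the adversary's choices for episode $k$. The regret of episode $k$ is $\mathbb E\,\mathrm{Gap}_k\le1$.

**Proof of Theorem 4.1.** Since $\mu\le\alpha\nu$, the moment hypothesis of Lemma A.1 holds with a constant $B$. So $\sum_k\mathbb E\,\mathrm{Err}_k=O(\log^2K)$, and part (a) follows from Proposition 4.4(a).

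For (b), the bound $\mu\le\alpha\nu$ and Assumption 2 also give the hypothesis of Lemma A.1(ii) with a constant $\tau$. For large $K$, with probability at least $1-3/K$, we therefore have $\|\Theta_k-\Theta_*\|_F^2=O(1/\log K)$ for all $k>n$.

Let $\Theta_*$ lie in a compact subset of the interior of a neighborhood $\mathcal N$ from Proposition 4.4(b). For $K$ above a threshold that is uniform on this subset, all these $\Theta_k$ lie in $\mathcal N$. Then
$$\mathrm{Regret}(K)\le n+3+\Gamma_0\sum_k\mathbb E\,\mathrm{Err}_k=O(\log^2K).$$
Smaller $K$ are absorbed in the constant. ∎

**Proof of Theorem 4.2.** Lemma A.1 applies with $B^2=2pm$ and $\tau=\sigma$, because $v^\top C_k\phi(x_1,u^\circ)$ is conditionally Gaussian with variance at least $\sigma^2$ for every unit vector $v$. With probability at least $1-3/K$, the value of $\rho$ in every episode $k>n$ is at most a deterministic
$$\bar\rho\lesssim\kappa\sqrt{dpm\,\iota/n}.$$
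For $c_0$ large enough, $\bar\rho\le1/5$. Proposition 4.3 and Cauchy–Schwarz give
$$\sum_{k>n}\mathbb E\,\mathrm{Gap}_k\le3+36\sum_{k>n}\mathbb E\,\mathrm{Err}_k+82\bar\rho\Big(K\sum_{k>n}\mathbb E\,\mathrm{Err}_k\Big)^{1/2}\lesssim D\kappa\sqrt{K/n}.$$
The probing episodes add at most $n$, which gives (a). For i.i.d. contexts the transfer error equals $(K-n)^{-1}\sum_{k>n}\mathbb E\,\mathrm{Gap}_k$, which gives (b). ∎

### A.1 Useful Concentration Bounds

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $z_t$ be predictable vectors and $\xi_t$ conditionally standard Gaussian scalars. Let $V=V_0+\sum_{t\le t'}z_tz_t^\top$ with $V_0\succ0$ fixed. With probability at least $1-\delta$, for all $t'$,
$$\Big\|V^{-1/2}\sum_{t\le t'}\xi_tz_t\Big\|^2\le\log\frac{\det V}{\det V_0}+2\log\frac1\delta. \tag{2}$$

**Lemma A.1.** *Suppose Assumption 1 holds and $\mathbb E\|C_k\|_F^2\le B^2$ for all $k$, with $B\ge1$. Let $\tau\in(0,1]$ and $\iota'=\log(2KHLbB\,dp/\tau)$.*

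*(i) We have $\sum_{k>n}\mathbb E\,\mathrm{Err}_k\lesssim dp^2\iota'^2$.*

*(ii) Suppose $\Pr(|v^\top z_{k,1}|\ge\tau/2\mid\text{past})\ge1/2$ for all unit vectors $v$ and all $k\le n$. Suppose also that $n\ge c\,p\,\iota'$ for a large absolute constant $c$. Then, with probability at least $1-3/K$,*
$$\|\Theta_k-\Theta_*\|_F^2\lesssim \frac{dp\,\iota'}{n\tau^2}\quad\text{for all }k>n.$$

*Proof.* Let $V_k=b^{-2}I+\sum_{j<k}\sum_hz_{j,h}z_{j,h}^\top$ and $\Delta_k=\Theta_*-\Theta_k$. By Markov's inequality and a union bound, with probability at least $1-1/K$ all $\|z_{k,h}\|$ are at most $z_{\max}:=LBK$. In that case $\log(\det V_{K+1}/\det V_1)\lesssim p\iota'$.

The unconstrained ridge estimate satisfies
$$\widehat\Theta_k-\Theta_*=\Big(\sum_{j<k}\sum_hw_{j,h}z_{j,h}^\top-b^{-2}\Theta_*\Big)V_k^{-1}.$$
Apply (2) to each row with $\delta=1/(dK)$, and note that $\|b^{-2}\Theta_*V_k^{-1/2}\|_F\le1$. Outside an event of total probability $2/K$, we get $\|(\widehat\Theta_k-\Theta_*)V_k^{1/2}\|_F^2\le\beta$ for all $k$, where $1\le\beta\lesssim dp\iota'$. The ridge objective is $\|(\Theta-\widehat\Theta_k)V_k^{1/2}\|_F^2$ plus a constant, and $\Theta_*\in\mathcal T$. Hence
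$$\|\Delta_kV_k^{1/2}\|_F^2\le4\beta. \tag{3}$$

(i) Let $t_k=\sum_h\|V_k^{-1/2}z_{k,h}\|^2$. Then $\det V_{k+1}/\det V_k\ge1+t_k$. By (3) and $\min\{1,t\}\le2\log(1+t)$,
$$\sum_{k>n}\min\Big\{1,\sum_h\|\Delta_kz_{k,h}\|^2\Big\}\le8\beta\sum_k\log(1+t_k)\lesssim dp^2\iota'^2 .$$
The exceptional event adds at most 2 to the expectation.

These trajectories come from the true environment, whereas Err is defined in the estimated one. Apply the last inequality of Lemma A.2 below with $M=\Theta_*C_k$, $N=\Delta_kC_k$ and $W=-I$. It shows that $\mathrm{Err}_k$ is at most 6 times the conditional expectation of the $k$-th summand.

(ii) Fix a unit vector $v$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-n/8}$, at least $n/4$ probes have $|v^\top z_{k,1}|\ge\tau/2$. Then
$$\Big(\sum_{k\le n}(v^\top z_{k,1})^2\Big)^{1/2}\ge\tau\sqrt n/4.$$
Take a union bound over a $\tau/(8z_{\max})$-net of the sphere with at most $(17z_{\max}/\tau)^p$ points. The failure probability is at most $1/K$. Passing from the net to the sphere loses at most $\tau\sqrt n/8$. So $V_k\succeq(n\tau^2/64)I$ for all $k>n$, and (3) finishes the proof. ∎

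### A.2 Proof of Proposition 4.3

We need a Taylor expansion of the cost of a fixed policy whose remainder involves only the prediction error along that policy.

**Lemma A.2.** *Fix a policy $\pi$ and matrices $M,N\in\mathbb R^{d\times m}$. Let $A=\sum_h\|N\phi_h\|^2$ and $e=\mathbb E_{M,\pi}\min\{1,A\}$. There is a linear functional $\lambda$ on $\mathbb R^{d\times d}$ such that, whenever $\|W\|\le2$,*
$$|\lambda(W)|\le\|W\|\sqrt e,\qquad |J(M+WN,\pi)-J(M,\pi)-\lambda(W)|\le18e,$$
$$\mathbb E_{M+WN,\pi}\min\{1,A\}\le6e .$$

*Proof.* Regard the trajectory as a function of $(y_1,\dots,y_H)$. Then $\phi_h$ depends only on $y_1,\dots,y_{h-1}$, and so does
$$a_h=N\phi_h\,\mathbf 1\Big\{\sum_{j\le h}\|N\phi_j\|^2\le1\Big\}.$$
Note that $\sum_h\|a_h\|^2\le\min\{1,A\}$.

For $t\in[0,1]$, let $Q_t$ be the law under which $y_h$ is conditionally Gaussian with mean $M\phi_h+tWa_h$ and covariance $I$. Write $\mathbb E_t$ for its expectation. Then $Q_0$ is the law under $(M,\pi)$, and $dQ_t/dQ_0=\exp(tX-t^2U/2)$, where
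$$X=\sum_h\langle Wa_h,\,y_h-M\phi_h\rangle,\qquad U=\sum_h\|Wa_h\|^2\le\|W\|^2\min\{1,A\}.$$
In particular $\mathrm{KL}(Q_0\|Q_t)\le2e$. The densities satisfy $p_t\le2p_0+2(\sqrt{p_t}-\sqrt{p_0})^2$ and $\int(\sqrt{p_t}-\sqrt{p_0})^2\le\mathrm{KL}(Q_0\|Q_t)$. Therefore
$$\mathbb E_t\min\{1,A\}\le6e. \tag{4}$$

On $\{A\le1\}$, the density of $Q_1$ equals the density under $(M+WN,\pi)$. So the two laws give the same mass to $\{A>1\}$, and by (4) this mass is at most $6e$. Together with (4), this proves the third claim. It also gives $|J(M+WN,\pi)-\mathbb E_1\ell|\le6e$.

Let $g(t)=\mathbb E_t\ell$. Since $U\le4$ and $X$ has all exponential moments, we may differentiate under the integral. Define $\lambda(W)=g'(0)=\mathbb E_0[\ell X]$, which is linear in $W$. The first claim follows from $\mathbb E_0X^2=\mathbb E_0U\le\|W\|^2e$.

Next, $g''(t)=\mathbb E_t[\ell(X-tU)^2]-\mathbb E_t[\ell U]$. Under $Q_t$, the variable $X-tU$ is a sum of martingale differences with second moment $\mathbb E_tU$. Both terms thus lie in $[0,\mathbb E_tU]$, and $|g''(t)|\le24e$ by (4). Taylor's formula gives $|g(1)-g(0)-\lambda(W)|\le12e$, which proves the second claim. ∎

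**Proof of Proposition 4.3.**

*Step 1: a neighboring context.* Put
$$Y=\Theta^+\Delta,\qquad S=\Delta\Theta^+,\qquad T=I_p+Y,\qquad W=-(I_d+S)^{-1}.$$
Both $\|Y\|_F$ and $\|S\|$ are at most $2\|\Delta\|_F/s\le\rho\le1/5$. Hence $T$ is invertible, $\|W\|\le2$ and $\|I+W\|\le2\rho$. Since $\Theta\Theta^+=I$ and $\Delta T=(I+S)\Delta$, we have
$$\Theta T=\Theta_*,\qquad W\Delta T=-\Delta. \tag{5}$$

For a $d\times d$ matrix $W'$ define
$$F_{W'}(C)=J(\Theta C+W'\Delta C,\varpi_C)-J^*(\Theta C).$$
By (5),
$$F_W(TC)=J(\Theta C,\varpi_{TC})-J^*(\Theta_*C)\ge J^*(\Theta C)-J^*(\Theta_*C).$$
Adding $F_I(C)$ to both sides gives
$$J(\Theta_*C,\varpi_C)-J^*(\Theta_*C)\le F_I(C)+F_W(TC).$$
Let $R$ be the density of the law of $TC$ with respect to the law of $C$. Taking expectations,
$$\mathrm{Gap}\le\mathbb E[F_I(C)+F_W(C)]+\mathbb E[(R(C)-1)F_W(C)]. \tag{6}$$
Every term on the right now involves only the policy $\varpi_C$ that is actually played.

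*Step 2: the first-order terms cancel.* Apply Lemma A.2 with $M=\Theta C$, $N=\Delta C$ and $\pi=\varpi_C$. Write $e(C)$ for the resulting $e$, so that $\mathbb E\,e(C)=\mathrm{Err}$. By linearity of $\lambda$ and since $e(C)\le1$,
$$F_I(C)+F_W(C)\le\lambda(I+W)+36e(C)\le2\rho\sqrt{e(C)}+36e(C),\qquad|F_W(C)|\le20\sqrt{e(C)} .$$

*Step 3: the two contexts are almost equally likely.* Let $\Sigma=TT^\top$. Then $\|\Sigma-I\|_F\le2.2\|Y\|_F<1/2$. The columns of $TC$ are independent Gaussians with covariance $\sigma^2\Sigma$, and $\mathbb E[TC]-\mathbb E[C]=Y\bar C$. A Gaussian integral gives
$$\log\mathbb E R^2=-\frac m2\log\det\big(I-(\Sigma-I)^2\big)+\frac1{\sigma^2}\operatorname{tr}\big(\bar C^\top Y^\top(2I-\Sigma)^{-1}Y\bar C\big).$$
Using $-\log(1-x)\le4x/3$ on $[0,1/4]$, we get
$$\log\mathbb ER^2\le(4m+2/\sigma^2)\|Y\|_F^2\le8\rho^2.$$
Since $8\rho^2\le1$, it follows that $\mathbb E(R-1)^2\le16\rho^2$.

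Inserting Steps 2 and 3 into (6) and applying Cauchy–Schwarz gives $\mathrm{Gap}\le36\,\mathrm{Err}+(2+80)\rho\sqrt{\mathrm{Err}}$. ∎

### A.3 Proof of Proposition 4.4

Let $\mathcal R\subset\mathbb R^{d\times p}$ be the open dense set of matrices of rank $d$. For $\Theta\in\mathcal R$ and $N\in\mathbb R^{d\times p}$ define
$$e(\Theta,N,C)=\mathbb E_{\Theta C,\pi_{\Theta C}}\min\Big\{1,\sum_h\|NC\phi_h\|^2\Big\},\qquad\psi(\Theta,N)=\int e(\Theta,N,C)\,q(C)\,dC .$$

Draw $C\sim q$ and a trajectory from $(\Theta C,\pi_{\Theta C})$. Let $Z(\Theta)\subset\mathbb R^p$ be the smallest subspace that almost surely contains every $C\phi_h$. This is the subspace that greedy play excites. Let $P_\Theta$ be the orthogonal projection onto it. Then $\psi(\Theta,N)=\psi(\Theta,NP_\Theta)$, and this is zero exactly when $N$ vanishes on $Z(\Theta)$.

By dominated convergence $\psi(\Theta,\cdot)$ is continuous. Hence
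$$\gamma(\Theta):=\min\{\psi(\Theta,N):\ N=NP_\Theta,\ \|N\|_F=1\}>0 ,$$
where we set $\gamma(\Theta)=1$ if $Z(\Theta)=\{0\}$. Let $\Omega$ be the set of points of $\mathcal R$ near which $\dim Z$ is constant.

**Lemma A.3.** *The set $\Omega$ is open and dense, and $\gamma$ is bounded away from zero on its compact subsets. For each $\Theta\in\Omega$ and all $T$ close enough to $I$,*
$$Z(\Theta T)=T^{-1}Z(\Theta). \tag{7}$$
*If $q>0$ almost everywhere, then $\Omega=\mathcal R$ and (7) holds for every invertible $T$.*

*Proof.* For invertible $T$, let $q_T$ be the density of $TC$ when $C\sim q$. Approximating $q$ in $L^1$ by continuous functions of compact support shows that $\|q_T-q\|_1\to0$ as $T\to I$. Since $e(\Theta T,NT,C)=e(\Theta,N,TC)$,
$$\psi(\Theta T,NT)=\int e(\Theta,N,C)\,q_T(C)\,dC,\qquad|\psi(\Theta T,NT)-\psi(\Theta,N)|\le\|q_T-q\|_1. \tag{8}$$
Every $\Theta''$ near $\Theta$ equals $\Theta T$ for $T=I+\Theta^+(\Theta''-\Theta)$, which is near $I$. So (8) shows that $\psi$ is jointly continuous, even though the planner need not be continuous.

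We claim that $Z(\Theta)\subset TZ(\Theta T)$ whenever $\|q_T-q\|_1<\gamma(\Theta)$. If not, some $N$ vanishes on $TZ(\Theta T)$ and has $\|NP_\Theta\|_F=1$. Then $\psi(\Theta T,NT)=0$ and $\psi(\Theta,N)\ge\gamma(\Theta)$, contradicting (8).

The claim shows that $\dim Z$ is lower semicontinuous. In any nonempty open subset of $\mathcal R$, a point that maximizes $\dim Z$ therefore belongs to $\Omega$. So $\Omega$ is dense, and it is open by definition.

At a point of $\Omega$, the inclusion is an equality for $T$ near $I$, because the dimensions agree. This proves (7), and shows that $P_\Theta$ is continuous on $\Omega$. As $\Theta$ ranges over a compact subset of $\Omega$, the pairs $(\Theta,N)$ in the definition of $\gamma$ form a compact set. On it $\psi$ is continuous and positive, which gives the lower bound on $\gamma$.

Finally, if $q>0$ almost everywhere, then so is $q_T$. By (8), $\psi(\Theta T,NT)=0$ if and only if $\psi(\Theta,N)=0$. This gives (7) for all $\Theta\in\mathcal R$ and all invertible $T$, and hence $\Omega=\mathcal R$. ∎

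**Proof of Proposition 4.4.** In case (b), fix $\Theta_0\in\Omega$ and let $\mathcal N\subset\Omega$ be a small closed ball around it. In both cases $\Theta$ ranges over a compact subset of $\Omega$, so $\gamma(\Theta)\ge\gamma_0>0$. We correct only the visible part of the error, by setting
$$\Delta'=\Delta P_\Theta,\qquad\Theta'=\Theta_*-\Delta'=\Theta+\Delta(I-P_\Theta).$$

*Step 1: Err controls the visible part.* By (1) and the inequality $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$ for $x,y\ge0$,
$$\mathrm{Err}\ge\psi(\Theta,\Delta')/\alpha\ge(\gamma_0/\alpha)\min\{1,\|\Delta'\|_F^2\}. \tag{9}$$
Let $r_0=s/(5(2\sqrt m+1/\sigma_0))$. If $\|\Delta'\|_F>r_0$, the result follows from (9) and $\mathrm{Gap}\le1$. So assume $\|\Delta'\|_F\le r_0$. Then $\sigma_d(\Theta')\ge s/2$.

*Step 2: $Z(\Theta')=Z(\Theta)$.* Write $Z=Z(\Theta)$. The matrices $\Theta$ and $\Theta'$ agree on $Z$.

In case (b), $\Theta'=\Theta T'$ for $T'=I+\Theta^+\Delta(I-P_\Theta)$, which fixes $Z$ pointwise. Also $\Theta=\Theta_0T$ for $T=I+\Theta_0^+(\Theta-\Theta_0)$. If $\mathcal N$ is small enough, (7) applies at $\Theta_0$ to both $T$ and $TT'$. Thus $Z(\Theta')=T'^{-1}Z=Z$.

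In case (a), it suffices by (7) to find any invertible $T'$ that fixes $Z$ pointwise and satisfies $\Theta T'=\Theta'$. Choose a complement $E$ of $\Theta Z$ in $\mathbb R^d$. Since $\Theta$ is onto, we can write $\mathbb R^p=Z\oplus E_0\oplus E_1$, where $E_0$ is a complement of $Z\cap\ker\Theta$ in $\ker\Theta$ and $\Theta$ maps $E_1$ isomorphically onto $E$. Decompose $\mathbb R^p=Z\oplus E_0'\oplus E_1'$ in the same way for $\Theta'$. Let $T'$ be the identity on $Z$, any isomorphism $E_0'\to E_0$ on $E_0'$, and $(\Theta|_{E_1})^{-1}\Theta'$ on $E_1'$.

*Step 3: the invisible part is harmless.* The matrix $\Theta'-\Theta$ vanishes on both $Z(\Theta)$ and $Z(\Theta')$. So, for $q$-almost every $C$,
$$e(\Theta,\Theta'-\Theta,C)=e(\Theta',\Theta-\Theta',C)=0.$$
Applying Lemma A.2 twice with $e=0$ gives
$$J(\Theta'C,\pi_{\Theta C})=J^*(\Theta C)\le J(\Theta C,\pi_{\Theta'C})=J^*(\Theta'C).$$
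Thus the played policy $\pi_{\Theta C}$ is also optimal for $\Theta'C$.

*Step 4: the gap is quadratic in the visible part.* Let $\varpi_C=\pi_{\Theta C}$ when this policy is optimal for $\Theta'C$, and $\varpi_C=\pi_{\Theta'C}$ otherwise. Let $\mathrm{Gap}'$ and $\mathrm{Err}'$ be the quantities for the estimate $\Theta'$, the rule $\varpi$ and the Gaussian law $\nu$. Suboptimality is nonnegative, so Step 3 and (1) give $\mathrm{Gap}\le\alpha\,\mathrm{Gap}'$.

Proposition 4.3 applies to $\mathrm{Gap}'$ with $\rho=\|\Delta'\|_F/(5r_0)$. Moreover,
$$\mathrm{Err}'\le HL^2\,\mathbb E_\nu\|C\|^2\,\|\Delta'\|_F^2.$$
Hence $\mathrm{Gap}=O(\|\Delta'\|_F^2)$, with a constant that does not depend on $\Theta$, $\Theta_*$ or $\mu$. Combining this with (9) completes the proof. ∎

## B Concrete Instances for the Lower Bounds

Both proofs use the two-point method with $H=1$ and i.i.d. contexts. Let $P_\pm$ be the laws of the data under two decoders $\Theta_\pm$. Let $\mathrm{gap}_\pm(C,u)$ be the suboptimality of action $u$ at context $C$. Suppose that:

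- $\mathrm{KL}(P_-\|P_+)\le1/2$;
- $\mathrm{gap}_+(C,u)+\mathrm{gap}_-(C,u)\ge\xi$ for all $u$ and all $C$ in a set $\mathcal W$.

A new context is independent of the earlier data. By Pinsker's inequality, the two conditional laws of the action given that context are within total variation distance $1/2$. Therefore, in every episode and on a fresh test context,
$$\mathbb E_+\mathrm{gap}_++\mathbb E_-\mathrm{gap}_-\ge\xi\Pr(\mathcal W)/2. \tag{10}$$

**Proof of Theorem 5.1.** Let $0<\eta\le1$ and $0<\delta\le s\sigma$ be parameters. There are two cheap actions and one expensive probe:

- For $u=\pm1$, let $\phi=(\eta u,0)$ and $\ell=\frac12\mathbf 1\{y>2s\eta u\}$.
- For $u=0$, let $\phi=(0,1)$ and $\ell=1$.

The context is $C=(1+\sigma g,\ \sigma g')$ with independent standard Gaussians $g,g'$. The decoders are $\Theta_\pm=2s\pm\delta\in[s,3s]$. Under the decoder $\Theta$, an action $u\in\{-1,1\}$ has expected cost
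$$\tfrac12\Phi\big(\eta u\,[\Theta(1+\sigma g)-2s]\big).$$
The probe always has gap at least $1/2$.

Let $\mathcal W=\{|g|\le\delta/(8s\sigma)\}$, so that $\Pr(\mathcal W)\ge\delta/(12s\sigma)$. On $\mathcal W$ the bracket is at least $5\delta/8$ under $\Theta_+$ and at most $-5\delta/8$ under $\Theta_-$. Each cheap action is therefore wrong for one of the decoders, with gap at least $\Phi(5\eta\delta/8)-\frac12\ge\eta\delta/5$. So we may take $\xi=\eta\delta/5$, and the right side of (10) is at least
$$\frac{\eta\delta^2}{120\,s\sigma}. \tag{11}$$
By the chain rule,
$$\mathrm{KL}(P_-\|P_+)\le4\delta^2\eta^2K+2\delta^2\sigma^2\,\mathbb E_-\sum_kg_k'^2\,\mathbf 1\{u_k=0\}. \tag{12}$$

(a) Let $r=(\kappa^2K/\log K)^{1/3}\ge1$. If the regret under $\Theta_-$ exceeds $r$, we are done. Otherwise the expected number of probes under $\Theta_-$ is at most $2r$. We also have
$$\mathbb E\big[g'^2\,\mathbf 1\{g'^2>4\log K\}\big]\le K^{-1}\,\mathbb E\big[g'^2\exp(g'^2/4)\big]\le3/K.$$
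So the expectation in (12) is at most $8r\log K+3\le11r\log K$. Choose
$$\delta=\frac1{8\sigma\sqrt{r\log K}},\qquad\eta=\sigma\sqrt{\frac{r\log K}K}.$$
The condition $K\ge\kappa^4$ gives $\kappa^2\le r\log K\le K$, so $\delta\le s\sigma$ and $\eta\le1$. By (12) the divergence is at most $26/64$. By (11) the two regrets sum to at least
$$\frac{K\eta\delta^2}{120\,s\sigma}=\frac{\kappa\sqrt K}{7680\sqrt{r\log K}}=\frac r{7680}.$$

(b) Choose $\eta=\sigma$ and $\delta=1/(4\sigma\sqrt K)$. Then $\delta\le s\sigma$ because $K\ge\kappa^2$. By (12) the divergence is at most $6\delta^2\sigma^2K=3/8$. By (11) the two transfer errors sum to at least $\kappa/(1920K)$. ∎

**Proof of Proposition 5.2.** We make the optimal action uninformative, as in Broder and Rusmevichientong (2012) and Simchowitz and Foster (2020). Let $u\in[-1,1]$, $\phi=(\exp(u),\exp(-u))$ and $\ell=\mathbf 1\{y>0\}$. The decoders are $(1+t,1-t)$ with $t=\pm\delta$ and $\delta\le1/4$.

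Write $C=\mathrm{diag}(c_1,c_2)$ and $\mathcal W=\{c_1,c_2\in[1/2,3/2]\}$. The bound on $\sigma$ gives $\Pr(\mathcal W^c)\le4/K^2<1/2$. On $\mathcal W$ the mean of $y$ is
$$2\sqrt{(1-t^2)c_1c_2}\,\cosh(u-v_t),\qquad v_t=\tfrac12\log(c_2/c_1)-\operatorname{artanh}t\in(-1,1).$$
The expected cost is $\Phi$ of this mean, and the mean is bounded by an absolute constant. So the gap of $u$ under parameter $t$ is $\gtrsim(u-v_t)^2$. Since $|v_\delta-v_{-\delta}|\ge2\delta$, we may take $\xi\gtrsim\delta^2$.

On $\mathcal W$, the divergence of one observation is
$$8\delta^2c_1c_2\sinh^2(u-v_0)\lesssim\delta^2\big(\mathrm{gap}_-(C,u)+\delta^2\big).$$
By Cauchy–Schwarz, the event $\mathcal W^c$ contributes $\lesssim\delta^2/K$ per episode in expectation.

If the regret under $t=-\delta$ exceeds $\sqrt K$, we are done. Otherwise
$$\mathrm{KL}(P_-\|P_+)\lesssim\delta^2(\sqrt K+K\delta^2+1).$$
This is at most $1/2$ for $\delta=cK^{-1/4}$ with a small absolute constant $c$. By (10), the two regrets then sum to $\gtrsim K\delta^2\gtrsim\sqrt K$. ∎
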